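# One Rhythm per Learning Rule: A Sharp Bound on Critical Rhythmogenesis in a Rate Model with Additive STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike timing dependent plasticity (STDP) can hold an excitatory-inhibitory network at the onset of oscillations, where the frequency is set by the network and not by the learning rule. Socolovsky and Shamir proposed this *critical rhythmogenesis* as a way to avoid fine tuning. How far the proposal extends when several pathways follow different rules has remained unclear.

Here we study a threshold-linear rate model with one excitatory and $n$ inhibitory populations. The excitatory weights share a fixed value, and each inhibitory weight follows its own additive STDP rule. We prove that, if the weights stay bounded, a line spectrum whose frequencies are robust to changes of the rules must contain at least $n$ frequencies, counting harmonics. The bound is attained for every $n$. In networks with well separated time constants and a weak pseudo-random input, slow and nearly balanced Hebbian STDP carries the weights from the non-rhythmic phase toward a point where $n$ oscillatory modes are critical at once. In the limit of slow learning and then weak input, $n$ rhythms of nonzero power coexist, at frequencies that do not depend on the rules. If the excitatory weights also learn, then for almost every choice of rules the slow-learning flow has no regular critical fixed point. In particular, the line attractor of Socolovsky and Shamir requires an exact relation between their two rules.

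## I. INTRODUCTION

Rhythms in several frequency bands often appear together in the same brain area [1]. Delayed inhibitory feedback is a standard explanation for the faster ones [2], but it produces a given rhythm only if the synaptic weights are suitably tuned.

Socolovsky and Shamir [3] asked whether STDP can do this tuning. In a network of two populations they found that the flow of the weights can point toward the bifurcation line from both sides. The frequency is then that of the bifurcation, whatever the parameters of the rule. They called this critical rhythmogenesis and suggested that it is a general route to robustness.

Real circuits contain several classes of interneurons, whose synapses follow different plasticity rules [4,5]. Each additive rule imposes its own condition on the activity, whereas a sinusoidal rhythm of fixed frequency has only its amplitude to adjust. We ask how many rules can be satisfied at rule-independent frequencies, and obtain three results.

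1. With $n$ plastic inhibitory pathways, a common fixed excitatory weight and bounded plastic weights, a rule-independent line spectrum needs at least $n$ frequencies (Theorem 1). This holds at any learning rate.
2. If the excitatory weights are plastic too, the slow-learning flow almost never has a regular critical fixed point (Theorem 2). This covers the network of Ref. [3].
3. The bound $n$ is attained by an attracting state that is critical at $n$ frequencies (Theorem 3). The example assumes separated time constants, slow and nearly balanced Hebbian learning, and a weak pseudo-random input. Convergence is proved for the unaveraged equations and for all time.

Below we first define the STDP dynamics. We then describe the network and compute its correlations and phase diagram. Next we analyze the flow of the weights. Finally, we discuss earlier work and the limits of the analysis.

## II. STDP DYNAMICS OF SEVERAL PATHWAYS

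Let $m_E$ be the rate of the excitatory population and $m_1,\dots,m_n$ the rates of the inhibitory populations. Population $j$ inhibits the excitatory population with effective weight $J_j$. A pair of spikes with $t_{\rm post}-t_{\rm pre}=v$ changes this weight by $\lambda_jK_j(v)$, where
$$K_j=K_{j,+}-\alpha_jK_{j,-}.$$
Here $\lambda_j>0$ is the learning rate and $\alpha_j$ is the relative strength of depression. The windows $K_{j,\pm}$ are probability densities with exponentially bounded tails. The rule is *additive*: the change does not depend on the weight.

Replacing spike trains by rates in Eq. (4) of Ref. [3] gives the dynamics that we study:
$$\dot J_j(t)=\lambda_j\int_0^\infty\big[K_j(v)\,m_E(t)\,m_j(t-v)+K_j(-v)\,m_j(t)\,m_E(t-v)\big]\,dv.\tag{1}$$
Its long-time average is
$$\langle\dot J_j\rangle=\lambda_j\int_{-\infty}^\infty K_j(v)\,\Gamma_j(v)\,dv,\qquad \Gamma_j(v)=\langle m_E(t)\,m_j(t-v)\rangle.\tag{2}$$

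We write $\hat K(\omega)=\int K(v)e^{-i\omega v}dv$. Theorems 1 and 2 allow arbitrary windows. Theorem 3 uses the temporally asymmetric Hebbian rule of Ref. [3], whose windows are one-sided exponentials:
$$\hat K_{j,\pm}(\omega)=\frac1{1\pm i\omega\tau_{j,\pm}}.\tag{3}$$

## III. THE DELAYED NETWORK WITH SEVERAL INHIBITORY POPULATIONS

### A. Rates and correlations

Time is measured in units of the excitatory time constant. The rates obey
$$\dot m_E=-m_E+\Big[1+\sigma\xi(t)-\sum_jJ_j\,(u_j*m_j)\Big]_+,\qquad m_j=1+J_E\,(h_j*m_E).\tag{4}$$
The kernels $h_j$ and $u_j$ describe delays and filtering. They are probability measures on $[0,\infty)$ with exponentially bounded tails and Laplace transforms $H_j$ and $U_j$. The inhibitory populations need no threshold, since their input is positive. The term $\sigma\xi$ is a fluctuating input, with $|\xi|\le1$ and $0\le\sigma\le1$. Except in Sec. IV B, the weight $J_E>0$ is fixed. The rate equations of Ref. [3] are the case $n=1$, $\sigma=0$, with
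$$H_1(s)=\frac{e^{-sd}}{1+s},\qquad U_1(s)=e^{-sd}.\tag{5}$$

We take initial histories with $0\le m_E\le2$. These bounds persist while the weights are non-negative, and then $1\le m_j\le\Lambda\equiv1+2J_E$. We call a solution *bounded* if its weights stay non-negative and bounded for all $t\ge0$.

For a bounded solution $m_E$ is bounded and Lipschitz on $t\geq 0$. Hence there are times $t_l\to\infty$ such that the averages of $m_E(t)$ and of $m_E(t)m_E(t+v)$ over $[0,t_l]$ converge for every $v$. By Bochner's theorem,
$$\langle m_E(t)m_E(t+v)\rangle=\bar m_E^2+\int e^{i\omega v}d\mu(\omega)$$
for a finite symmetric measure $\mu$. We call any such $\mu$ a *spectrum* of the solution.

Put $\bar\Gamma=\bar m_E(1+J_E\bar m_E)$. Equation (4) gives $\Gamma_j(v)=\bar\Gamma+J_E\int e^{-i\omega v}H_j(i\omega)\,d\mu$, so that
$$\frac{\langle\dot J_j\rangle}{\lambda_j}=(1-\alpha_j)\bar\Gamma+J_E\int\kappa_j\,d\mu,\tag{6}$$
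where
$$\kappa_j=\kappa_j^+-\alpha_j\kappa_j^-,\qquad \kappa_j^\pm(\omega)={\rm Re}\big[H_j(i\omega)\hat K_{j,\pm}(\omega)\big].$$
Equation (6) is exact, whether or not the threshold is crossed.

Define the loop gains $g_j=J_EJ_j$ and the loop kernels $q_j=u_j*h_j$, with transforms $Q_j=U_jH_j$. For frozen weights with $\sum_jg_j<J_E$, the fixed point and its characteristic function are
$$\bar m_E(g)=\frac{1-\sum_jg_j/J_E}{1+\sum_jg_j},\qquad D(s)=1+s+\sum_jg_jQ_j(s).\tag{7}$$

### B. The phase diagram for separated time constants

The networks that attain our bound keep population 1 as in Eq. (5), with $d>0$, and add slower populations:
$$H_j(s)=\frac{e^{-sd}}{(1+sT_j)^2},\qquad U_j(s)=\frac{e^{-sd}}{1+sT_j}\qquad(j\ge2).\tag{8}$$
Each slow loop thus consists of an excitatory synapse, a membrane and an inhibitory synapse with time constant $T_j$. We set $T_1=1$ and assume $T_{j+1}\ge LT_j$, with $L$ large.

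At the time scale of loop $k$, the faster loops act as a constant gain and the slower loops are filtered out. To make this precise, put
$$\Pi_k=1+\sum_{j<k}g_j,\qquad\gamma_k=g_k/\Pi_k.$$
As $L\to\infty$,
$$D(z/T_k)\to\Pi_kf_k(z,\gamma_k),\qquad f_1=1+z+\frac{\gamma e^{-2dz}}{1+z},\qquad f_k=1+\frac{\gamma}{(1+z)^3}\quad(k\ge2).\tag{9}$$
The convergence, with derivatives, is uniform for bounded $g\geq 0$ and for $z$ in compact subsets of $\mathbb C\setminus(-\infty,0]$.

The zeros of $f_k$ solve $(1+z)^\ell+\gamma e^{-d'z}=0$, with $(\ell,d')=(2,2d)$ or $(3,0)$. For bounded $\gamma$ those with ${\rm Re}\,z\ge0$ are bounded, and for $\gamma=0$ there are none. A zero $z=iw$ requires that $\gamma=(1+w^2)^{\ell/2}$ and that $\ell\arctan w+d'w$ be an odd multiple of $\pi$. As $\gamma$ grows, the first crossing of the imaginary axis therefore occurs at
$$(w_1,\gamma_1^c)=(\omega_d,\,1+\omega_d^2),\qquad(w_k,\gamma_k^c)=(\sqrt3,\,8)\quad(k\ge2),$$
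where $\omega_d=\cot(\omega_dd)$ and $0<\omega_d<\pi/(2d)$, as in Refs. [2,3]. The crossing zero $\zeta_k(\gamma)$ is simple, and
$$\frac{d\zeta_k}{d\gamma}=\frac1{\gamma\,[d'+\ell/(1+\zeta_k)]}\tag{10}$$
has positive real part.

Fix $a>0$ so small that $\zeta_k$ remains simple and non-real, with ${\rm Re}\,\zeta_k'>0$, for $|\gamma-\gamma_k^c|\le3a$. We also require that for $\gamma\le\gamma_k^c+3a$ no zero other than $\zeta_k,\bar\zeta_k$ has ${\rm Re}\,z\ge0$. Let
$$\mathcal P=\{g:\ 0\le\gamma_k\le\gamma_k^c+a\ \text{ for all }k\}.$$
The defining inequalities are linear in $g$, so $\mathcal P$ is a compact convex polytope.

From here on, $A\asymp B$ means that $A/B$ lies between two positive constants that do not depend on the $T_j$, on $g$ or on $\sigma$. Constants $c,C$ are independent of these quantities too. Constants in $O(\cdot)$ may depend on the $T_j$.

**Lemma 1.** *For large $L$ there are $C^1$ functions $y_1,\dots,y_n$ on $\mathcal P$ with the following properties.*

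*(a) As $L\to\infty$, $y_k\to\gamma_k^c-\gamma_k$ in $C^1$.*

*(b) Where $\gamma_k\ge\gamma_k^c-a$, the function $D$ has a simple zero $s_k=z_k/T_k$, with $z_k\to\zeta_k(\gamma_k)$ and $|D'(s_k)|\asymp T_k$. The quantities $-{\rm Re}\,z_k$ and $y_k$ vanish together, and otherwise $-{\rm Re}\,z_k\asymp y_k$.*

*(c) Every zero of $D$ with ${\rm Re}\,s\ge0$ is one of these $s_k$ or its conjugate.*

*(d) Exactly one point $g^*\in\mathcal P$ has $y_1=\dots=y_n=0$.*

*Proof.* By Eq. (9), Hurwitz's theorem and the implicit function theorem, $D(z/T_k)$ has a unique zero $z_k(g)$ near $\zeta_k(\gamma_k)$ when $\gamma_k\ge\gamma_k^c-2a$. It is simple and tends to $\zeta_k(\gamma_k)$ in $C^1$. Define $\tilde\gamma_k$ by ${\rm Re}\,\zeta_k(\tilde\gamma_k)={\rm Re}\,z_k$. Then $\tilde\gamma_k\to\gamma_k$ in $C^1$. Set
$$y_k=\gamma_k^c-\gamma_k-\chi(\gamma_k-\gamma_k^c)\,(\tilde\gamma_k-\gamma_k),$$
where $\chi$ is a fixed smooth function, equal to 1 on $[-a,\infty)$ and to 0 on $(-\infty,-2a]$. This gives (a) and (b).

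For (c), take any sequence of networks with $L\to\infty$, gains $g\in\mathcal P$, and zeros $s$ with ${\rm Re}\,s\ge0$. Since $|Q_j(s)|\le1$, the zeros are bounded. Pass to a subsequence along which $g$ converges and every $sT_j$ converges in $\mathbb C\cup\{\infty\}$. If all these limits are 0 or $\infty$, then $s\to0$ and each $Q_j(s)$ tends to 1 or 0. Then $D(s)$ has a limit of at least 1, which is impossible. Hence some $sT_k$ has a finite nonzero limit. By Eq. (9) this limit is a zero of $f_k$ in the closed right half plane, so it is $\zeta_k$ or $\bar\zeta_k$, and $\lim\gamma_k\ge\gamma_k^c$. By the uniqueness of $z_k$, eventually $s=s_k$ or $\bar s_k$.

For (d), use $\gamma$ as coordinates, so that $\mathcal P$ is a box. By (a), the map $\gamma\mapsto\gamma+y$ tends in $C^1$ to the constant $\gamma^c$. It is therefore a contraction of the box into itself. ∎

The non-rhythmic phase that we consider is
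$$\mathcal S=\{g\in\mathcal P:\ y_k>0\text{ for all }k\}.$$
It contains all sufficiently weak weights. We write $\bar{\mathcal S}$ for the compact set where all $y_k\ge0$. The phase is bounded by $n$ bifurcation surfaces $y_k=0$, which meet at the corner $g^*$. There $D$ has $n$ simple pairs of imaginary zeros $\pm i\omega_k^*$, with $\omega_k^*T_k\to w_k$, and all its other zeros are stable. Both $g^*$ and the $\omega_k^*$ are properties of the network alone.

### C. Response to a weak input

A small input keeps each mode slightly excited, so that the synapses can sense how close it is to instability. We take $\xi=0$ for $t<0$ and assume two properties.

**(A1)** For all $t$, $\omega$ and $\Theta>0$,
$$\Big|\int_t^{t+\Theta}\xi(t')e^{-i\omega t'}dt'\Big|\le C_\xi\sqrt\Theta.$$

**(A2)** For each lag $v$, uniformly in $t\ge0$,
$$\frac1\Theta\int_t^{t+\Theta}\xi(t')\xi(t'+v)\,dt'\to\int e^{i\omega v}S(\omega)\,d\omega\qquad(\Theta\to\infty),$$
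where $S$ is continuous, bounded, integrable, and positive for $|\omega|\le2\omega_d$.

Such an input has the correlations of broadband noise without its rare large excursions. The classical Golay–Rudin–Shapiro sequence [6] provides one, as we now recall. Define words by concatenation:
$$\mathsf A_0=\mathsf B_0=(1),\qquad\mathsf A_{l+1}=\mathsf A_l\mathsf B_l,\qquad\mathsf B_{l+1}=\mathsf A_l(-\mathsf B_l).$$
Let $\xi$ run through the limit of the $\mathsf A_l$, holding each sign for a time $\tau_\xi<\pi/\omega_d$. By the parallelogram law, the Fourier sums of the words satisfy $|\hat{\mathsf A}_l|^2+|\hat{\mathsf B}_l|^2=2^{l+1}$. Every stretch of the sequence splits into blocks $\pm\mathsf A_l,\pm\mathsf B_l$, with at most two of each length. This gives (A1).

The same identity says that the autocorrelation sums of $\mathsf A_l$ and $\mathsf B_l$ cancel at each integer lag $r\ge1$. Those of $\mathsf A_{l+1}$ and $\mathsf B_{l+1}$ are therefore at most $r$ in modulus, whatever the value of $l$. Splitting a long stretch into long blocks gives (A2), with correlation $[1-|v|/\tau_\xi]_+$ and $S(\omega)\propto\sin^2(\omega\tau_\xi/2)/\omega^2$.

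For frozen $g\in\mathcal S$, let $G_g$ be the impulse response, whose Laplace transform is $1/D$. The linear response to the input and its spectrum are
$$x_g=\sigma\,G_g*\xi,\qquad d\mu_g=\frac{\sigma^2S(\omega)}{|D(i\omega)|^2}\,d\omega.$$
Fix $0<b<\min_kw_k$. Define the bands $I_k=\{\omega:\big||\omega|T_k-w_k\big|\le b\}$, which are disjoint for large $L$, and their powers $P_k(g)=\mu_g(I_k)$.

**Lemma 2.** *Assume (A1) and (A2). For large $L$ and all $g\in\mathcal S$,*
$$P_k(g)\asymp\frac{\sigma^2}{T_ky_k},\qquad\mu_g\Big(\mathbb R\setminus\bigcup_kI_k\Big)=O(\sigma^2),\tag{11}$$
$$\sup_t|x_g(t)|\le C\sum_k\sqrt{P_k(g)}+O(\sigma).\tag{12}$$
*Moreover, $G_g$ decays exponentially, uniformly on compact subsets of $\mathcal S$.*

*Proof.* If $y_k$ is below a small constant, $z_k$ lies within $b/2$ of $iw_k$. The function $f_k/(z-\zeta_k)$ has no zero on the segment $z=iw$, $|w-w_k|\le b$. By Eq. (9), $|D(iw/T_k)|\asymp|iw-z_k|$ there, and integration gives $P_k\asymp\sigma^2/(T_k|{\rm Re}\,z_k|)$. If $y_k$ exceeds that constant, then $|D|\asymp1$ on the band. Both cases give the first estimate in Eq. (11).

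For $g\in\bar{\mathcal S}$, all imaginary zeros of $D$ lie strictly inside the bands, and $|D(i\omega)|\ge|\omega|-\sum_jg_j$. Compactness gives the second estimate.

Now fix $g^0\in\bar{\mathcal S}$. Choose $0<r_0<1/(2T_n)$ such that, at $g^0$, all zeros with ${\rm Re}\,s\ge-r_0$ are imaginary. This is possible because $D$ has finitely many zeros with ${\rm Re}\,s\ge-1/(2T_n)$. In that half plane $1/D-1/(1+s)=O(|s|^{-2})$ at infinity, so the inversion contour can be moved to ${\rm Re}\,s=-r_0$. For $g\in\mathcal S$ near $g^0$ we obtain
$$G_g(t)=\sum_{k:\,y_k(g^0)=0}2\,{\rm Re}\frac{e^{s_kt}}{D'(s_k)}+O(e^{-r_0t}).$$
Write $r_k=-{\rm Re}\,s_k\asymp y_k/T_k$. Integration by parts and (A1) give
$$\Big|\int_0^\infty e^{s_kv}\xi(t-v)\,dv\Big|\le\int_0^\infty r_ke^{-r_kv}\,C_\xi\sqrt v\,dv\le\frac{C_\xi}{\sqrt{r_k}}.$$
Mode $k$ thus contributes at most $C\sigma/\sqrt{T_ky_k}\le C\sqrt{P_k}$ to $|x_g|$, and the remainder contributes $O(\sigma)$. A finite cover of $\bar{\mathcal S}$ proves Eq. (12). For $g^0\in\mathcal S$ the sum is empty, which proves the last claim. ∎

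## IV. THE FLOW OF THE WEIGHTS ON THE PHASE DIAGRAM

### A. A lower bound on the number of frequencies

We return to general kernels and windows. Let $\Omega$ be a finite set of non-negative frequencies. We say that $\alpha=(\alpha_1,\dots,\alpha_n)$ *sustains $\Omega$ to accuracy $\delta$* if some bounded solution of Eqs. (1) and (4) has a spectrum with $\bar m_E>0$ and
$$\int\min\{1,{\rm dist}(|\omega|,\Omega)\}\,d\mu\le\delta\,\bar\Gamma.\tag{13}$$
The learning rates, the initial state and the input may all be chosen to suit $\alpha$, and the input need not obey (A1) or (A2). We call $\Omega$ *robust* if there is a set of $\alpha$ of positive volume that sustains it to every accuracy.

**Theorem 1.** *Fix $J_E$, the kernels $h_j,u_j$ and the windows $K_{j,\pm}$. If $\Omega$ has $k$ elements, $1\le k<n$, then the $\alpha$ that sustain $\Omega$ to accuracy $\delta$ lie in a set of volume at most $C\delta^{\,n-k}$, with $C$ independent of $\Omega$ and $\delta$. Hence a robust set has at least $n$ frequencies.*

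*Proof.* Let $\nu=\mu/\bar\Gamma$. Since $\langle m_E^2\rangle\le2\bar m_E\le2\bar\Gamma$, the mass of $\nu$ is at most 2. Put
$$Z_j^\pm=\frac1{\bar\Gamma}\int K_{j,\pm}\Gamma_j\,dv=1+J_E\int\kappa_j^\pm\,d\nu.$$
The bounds $1\le m_j\le\Lambda$ give $1/\Lambda\le Z_j^\pm\le\Lambda$. A bounded weight has zero mean drift, so Eq. (6) gives $\alpha_j=Z_j^+/Z_j^-$. In particular $\alpha$ lies in a fixed cube, and it suffices to treat small $\delta$.

Move the mass of $\nu$ to the nearest points of $\pm\Omega$, and let $\nu_l$ be the mass collected at $\pm\omega_l$. The functions $\kappa_j^\pm$ are even, bounded and Lipschitz. By Eq. (13), each $Z_j^\pm$ changes by at most $C\delta$. Hence $\alpha$ lies within $C\delta$ of the point $\Psi(\nu_1,\dots,\nu_k)$, where
$$\Psi_j=\frac{1+J_E\sum_l\nu_l\,\kappa_j^+(\omega_l)}{1+J_E\sum_l\nu_l\,\kappa_j^-(\omega_l)},$$
and all the denominators are at least $1/(2\Lambda)$. On the part of $[0,2]^k$ where this holds, $\Psi$ is Lipschitz with a constant independent of $\Omega$. That part is covered by $C\delta^{-k}$ sets of diameter $\delta$. The admissible $\alpha$ are therefore covered by $C\delta^{-k}$ balls of radius $C\delta$ in $\mathbb R^n$. ∎

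The theorem counts spectral lines, so the harmonics of a rhythm that is clipped by the threshold count separately. In a critical state the threshold is not crossed, and each line is a separate critical mode.

Each additional free variable costs one power of $\delta$ in the same proof. If $f$ of the frequencies may vary with the rule over a bounded range, the exponent becomes $n-k-f$. If the fixed excitatory weights differ between populations, $\bar m_E$ is one more variable and the exponent becomes $n-k-1$.

### B. Plastic excitation

In Ref. [3] the excitatory weight learns as well. To include this, give population $j$ its own excitatory weight $W_j$, with an additive rule $K'_{j,+}-\alpha_j'K'_{j,-}$. Now $g_j=W_jJ_j$ and $\bar m_j=1+W_j\bar m_E$. In this subsection we follow Ref. [3] in taking $\sigma=0$ and evaluating the mean drift at frozen weights.

A *critical state* consists of positive weights at which $D$ has exactly $k\ge1$ pairs of imaginary zeros $\pm i\omega_l$, together with an activity
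$$m_E=\bar m_E+\sum_l\sqrt{2P_l}\cos(\omega_lt+\phi_l),\qquad\bar m_E>0,\quad P_l\ge0,$$
that does not cross the threshold. It is *regular* if these zeros are simple and their $k$ real parts have linearly independent gradients with respect to $g$.

**Theorem 2.** *Fix the kernels and the windows. For all $(\alpha,\alpha')\in\mathbb R^{2n}$ outside a set of measure zero, there is no regular critical state at which all $2n$ mean drifts vanish.*

*Proof.* Put $c_j=W_j/(\bar m_E\bar m_j)$. As above, the drift of $J_j$ vanishes if and only if
$$\alpha_j=\frac{1+c_j\sum_lP_l\,\kappa_j^+(\omega_l)}{1+c_j\sum_lP_l\,\kappa_j^-(\omega_l)},$$
and the denominator is positive. The condition for $W_j$ has the same form, with $\alpha'_j$ on the left and with $\kappa_j^\pm$ replaced by ${\rm Re}[H_j(i\omega)\hat K'_{j,\pm}(-\omega)]$.

The gains $g$ of regular critical states with $k$ pairs form a manifold of dimension $n-k$, on which the $\omega_l$ are smooth. Thus $(\alpha,\alpha')$ is a smooth function of a point of this manifold, the $k$ products $c_1P_l$, and the $n-1$ ratios $c_j/c_1$. These are $2n-1$ variables, so the image has measure zero. Take the union over $k\le n$. ∎

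In the network of Ref. [3] the whole bifurcation line is regular, by Eq. (10), and the exceptional set can be written down. On the line, $H_1(i\omega_d)=-i|H_1(i\omega_d)|$. For Hebbian inhibitory and anti-Hebbian excitatory STDP, the drifts are therefore
$$\dot J_i=\lambda_i\big[(1-\alpha_i)\bar\Gamma-B_i\tilde\Gamma\big],\qquad B_i=\frac{\omega_d\tau_{i,+}}{1+\omega_d^2\tau_{i,+}^2}+\alpha_i\frac{\omega_d\tau_{i,-}}{1+\omega_d^2\tau_{i,-}^2},$$
where $i\in\{E,I\}$ and $\tilde\Gamma$ is the amplitude of the oscillating part of the cross-correlation. This agrees with Eq. (17) of Ref. [3] on both sides of the discontinuity. Motion along the line corresponds to an intermediate value of $\tilde\Gamma$. Whatever that value,
$$\frac d{dt}\Big(\frac{J_E}{\lambda_EB_E}-\frac{J_I}{\lambda_IB_I}\Big)=\bar\Gamma\,\Big(\frac{1-\alpha_E}{B_E}-\frac{1-\alpha_I}{B_I}\Big).\tag{14}$$

A fixed point on the line thus requires $(1-\alpha_E)/B_E=(1-\alpha_I)/B_I$. The identical parameters used in Ref. [3] satisfy this relation. With a mismatch the line may still attract, and the frequency remains $\omega_d$ while the weights are on it. However, the weights slide, and they leave every compact segment of the line in $0<J_I<1$ in finite time.

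### C. Convergence to the corner

We now fix $J_E$ again and show that Theorem 1 is sharp. Given $R>1$, consider all Hebbian rules (3) with
$$\frac1R\le\frac{\tau_{j,+}}{T_j}\le\frac{\tau_{j,-}}{T_j}\le R,\qquad\eta\le1-\alpha_j\le R\eta,\qquad\lambda\le\lambda_j\le R\lambda.\tag{15}$$
The factor $R$ may be arbitrarily large. Within these ranges, the parameters of different pathways are unrelated.

**Theorem 3.** *Fix $n\ge1$, $d>0$, $R>1$, an input $\xi$ obeying (A1) and (A2), and $J_E$ with*
$$1+J_E>(2+\omega_d^2)\,9^{\,n-1}.$$
*There are positive constants $L_0,\eta_0,c,C$, depending only on these data, with the following property. Take any network (5), (8) with $L\ge L_0$ and any rules (15) with $0<\eta\le\eta_0$. Take any positive initial gains $g(0)\in\mathcal S$, with the rates at their fixed point for $t\le0$. If $\sigma>0$ is small enough, and then $\lambda>0$ is small enough, the solution of Eqs. (1) and (4) behaves as follows.*

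*(a) It is bounded, it never reaches the threshold, and*
$$|g(t)-g^*|\le C\sigma^2/\eta\qquad\text{for all }t\ge C/(\lambda\eta).$$

*(b) As $\lambda\to0$ and then $\sigma\to0$, its spectra converge weakly to a line spectrum with power $P_k^*$ at $\pm\omega_k^*$, where $c\eta\le P_k^*\le C\eta$ for $k=1,\dots,n$.*

*In particular, $\{\omega_1^*,\dots,\omega_n^*\}$ is a robust set of $n$ frequencies.*

*Proof.* Below, $c$ and $C$ depend only on the fixed data. We write $\epsilon$ for a number that can be made as small as we wish by increasing $L_0$ and decreasing $\eta_0$.

On $\bar{\mathcal S}$ we have $1+\sum_jg_j=\prod_j(1+\gamma_j)\le(2+\omega_d^2)9^{n-1}+\epsilon$. By Eq. (7) and the condition on $J_E$, both $\bar m_E(g)$ and $\bar\Gamma(g)$ lie in $[c,C]$ there.

**Step 1. Each rule responds mainly to its own band.** At $\omega=w_k/T_k$, write $H_k(i\omega)=|H_k|e^{-i\varphi}$. Then $|H_k|\ge c$. The phase $\varphi$ equals $\pi/2$ for $k=1$, and tends to $2\pi/3$ as $L\to\infty$ for $k\ge2$. For $\alpha_k=1$, Eqs. (3) and (15) give ${\rm Re}\,\hat K_k\ge0$ and ${\rm Im}\,\hat K_k\le-c$. Hence
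$$\kappa_k=|H_k|\,\big(\cos\varphi\ {\rm Re}\,\hat K_k+\sin\varphi\ {\rm Im}\,\hat K_k\big)\le-c.$$
By uniform continuity in $\omega T_k$ and $\alpha_k$, this persists for small $\eta$ on a band whose half-width $b$ depends only on $d$ and $R$. We fix this $b$.

On $I_k$ with $k<j$, we have $H_j\to0$ as $L\to\infty$. On $I_k$ with $k>j$, we have $\hat K_j\to1-\alpha_j\le R\eta$. Therefore
$$-2\le\kappa_k\le-c\ \text{ on }I_k,\qquad|\kappa_j|\le\epsilon\ \text{ on }I_k\quad(j\ne k).\tag{16}$$

Let
$$F_j(g)=(1-\alpha_j)\bar\Gamma(g)+J_E\int\kappa_j\,d\mu_g,\qquad p_k(g)=\frac{\sigma^2}{\eta\,T_k\,y_k(g)}.$$
Here $F_j$ is the mean drift at frozen weights, and $p_k\asymp P_k/\eta$ by Eq. (11). Consider any $C^1$ curve in $\mathcal S$ that solves the averaged equation up to a small error:
$$\dot g_j=J_E\lambda_j\,[F_j(g)+e_j(t)],\qquad|e_j|\le\sigma^2.\tag{17}$$
A prime will now denote the derivative with respect to $\lambda\eta t$. By Eqs. (11) and (16), for small $\sigma$,
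$$g'=\beta-Ap,\qquad\beta_j,\,A_{jj}\in[c,C],\qquad|A_{jk}|\le\epsilon\quad(j\ne k).\tag{18}$$
The coefficients $\beta$ and $A$ vary along the curve. The errors $e_j$ and the power outside the bands contribute $O(\sigma^2/\eta)$, and have been absorbed in $\beta$.

**Step 2. Such curves stay in the non-rhythmic phase.** Call a matrix *almost triangular* if its entries are bounded by $C$, its diagonal entries are at least $c$, and its entries above the diagonal are at most $\epsilon$ in modulus. The matrix $\partial\gamma/\partial g$ is lower triangular with diagonal $1/\Pi_k$. By Lemma 1(a), $M=-\partial y/\partial g$ is almost triangular. After adjusting the constants, so are $MA$ and all averages of $M$.

Choose positive numbers $N_1,\dots,N_n$ recursively, with $cN_k=2+C\sum_{l<k}N_l$. Then require $\epsilon\sum_lN_l\le1$. Every almost triangular $X$ now satisfies $X_{kk}N_k-\sum_{l\ne k}|X_{kl}|N_l\ge1$. Consequently, for any nonzero vector $v$, if $V=\max_l|v_l|/N_l$ is attained at $l=k$, then
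$${\rm sign}(v_k)\,(Xv)_k\ge V.\tag{19}$$

Let $C_1$ be a constant larger than every $|(M\beta)_k|$. Put $g_{\min}=\frac12\min\{1,g_1(0),\dots,g_n(0)\}$ and
$$\mathcal K=\{g\in\mathcal S:\ p_k\le C_1N_k\ \text{ and }\ g_k\ge g_{\min}\ \text{ for all }k\}.$$
This is a compact subset of $\mathcal S$, and for small $\sigma$ it contains $g(0)$ in its interior. It does not meet the faces $\gamma_k=\gamma_k^c+a$ of $\mathcal P$, where $y_k<0$.

On the face $p_k=C_1N_k$, Eqs. (18) and (19) give
$$y_k'=(MAp)_k-(M\beta)_k>0,$$
so $p_k$ decreases. Next, take $\epsilon$ so small that $\epsilon C_1\sum_lN_l$ is less than a quarter of the lower bound on $\beta_k$. Since $T_k\ge1$, Eq. (18) then provides a constant $C_2$ such that, in $\mathcal K$,
$$y_k\ge C_2\sigma^2/\eta\quad\Longrightarrow\quad g_k'\ge c.\tag{20}$$
On the face $g_k=g_{\min}$ we have $\gamma_k\le1/2$ and $\gamma_k^c>1$, so $y_k\ge1/4$. For small $\sigma$, Eq. (20) applies and $g_k$ increases. Thus a curve (17) that starts in the interior of $\mathcal K$ never reaches its boundary.

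**Step 3. Such curves approach the corner.** Let $v=g^*-g$, which is nonzero in $\mathcal S$, and let $V=\max_l|v_l|/N_l$. Since $\mathcal P$ is convex and $y(g^*)=0$, we have $y=\bar Mv$, where $\bar M$ is the average of $M$ over the segment from $g$ to $g^*$.

Let $k$ be any index at which $V$ is attained. By Eq. (19), ${\rm sign}(v_k)\,y_k\ge V$. Because $y_k>0$, it follows that $v_k>0$ and $y_k\ge V$. If $V\ge C_2\sigma^2/\eta$, Eq. (20) gives $v_k'\le-c$. Hence $V$ decreases at a rate bounded away from zero whenever it is at least $C_2\sigma^2/\eta$. It reaches this level within a time $C/(\lambda\eta)$ and never exceeds it again.

**Step 4. The true weights follow such a curve.** In this step $\sigma$ is fixed, and constants in $O(\cdot)$ may depend on everything except $\lambda$, time, and the averaging window $\Theta$ introduced below.

Define $\mathcal K'$ like $\mathcal K$, with $2C_1$ and $g_{\min}/2$ in place of $C_1$ and $g_{\min}$. Its interior contains $\mathcal K$. On $\mathcal K'$ we have $P_k\le C\eta$. By Eq. (12), if $\eta_0$ and then $\sigma$ are small,
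$$\sigma+\Big(\sum_jg_j\Big)\sup_t|x_g|\le\tfrac12\bar m_E(g)\qquad(g\in\mathcal K').\tag{21}$$

Now let $g(t)$ be the true solution, with $g(t)=g(0)$ for $t\le0$. Suppose that up to time $t_0$ it has stayed in $\mathcal K'$ and the threshold has not been crossed. Put $g^0=g(t_0)$. For all $t\le t_0$, Eq. (4) reads
$$\dot m_E+m_E+\sum_jg_j^0\,q_j*m_E=1-\sum_jJ_j(t_0)+\sigma\xi+\sum_j\big[J_j(t_0)-J_j(t)\big]\,(u_j*m_j).$$
The rates are bounded, so $\dot J_j=O(\lambda)$ and the last sum is $O(\lambda(t_0-t))$. Convolve both sides with $G_{g^0}$, which decays exponentially, uniformly on $\mathcal K'$. This gives
$$m_E(t)=\bar m_E(g^0)+x_{g^0}(t)+O\big(\lambda(1+t_0-t)\big)\qquad(t\le t_0).\tag{22}$$
By Eqs. (21) and (22), at time $t_0$ and for small $\lambda$,
$$1-\sum_jJ_j\,(u_j*m_j)=\bar m_E(g^0)-\sum_jg_j^0\,q_j*x_{g^0}+O(\lambda)>\sigma.$$
The left side is continuous in time. Hence the threshold is not reached, and Eq. (22) holds, for as long as $g(t)\in\mathcal K'$.

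Insert Eq. (22) into Eq. (1) and average over $[t_0-\Theta,t_0]$, where $t_0\ge\Theta$. Up to an error $O(\lambda(1+\Theta))$, the quantity $\dot J_j/\lambda_j$ is a constant plus a linear and a quadratic functional of $\xi$. The kernels of these functionals are dominated by integrable functions independent of $g^0\in\mathcal K'$. By (A1) at $\omega=0$, (A2) and dominated convergence, the average of these three terms tends to $F_j(g^0)$ as $\Theta\to\infty$, uniformly in $t_0$ and $g^0$.

Define the running mean
$$\tilde g(t)=\frac1\Theta\int_{t-\Theta}^tg(t')\,dt'.$$
Its derivative is the window average of $\dot g$, and $|\tilde g-g|=O(\lambda\Theta)$. Also, $F$ is uniformly continuous on $\mathcal K'$. Choose $\Theta$ large and then $\lambda$ small. Then $\tilde g$ is in the interior of $\mathcal K$ on $[0,\Theta]$. Afterwards, as long as $\tilde g\in\mathcal K$, the true gains are in the interior of $\mathcal K'$ and $\tilde g$ satisfies Eq. (17). By Step 2 this continues forever. Step 3, applied to $\tilde g$, proves (a).

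**Step 5. The spectrum.** Let $\mathcal K_\sigma$ be the compact part of $\mathcal K'$ within distance $C\sigma^2/\eta$ of $g^*$. Apply the window average of Step 4 to $m_E(t)$ and to $m_E(t)m_E(t-v)$. For each $v$, the long-time autocorrelation differs by $o(1)$, as $\lambda\to0$, from an average over $g\in\mathcal K_\sigma$ of
$$\bar m_E(g)^2+\int e^{i\omega v}d\mu_g.$$
The average is taken with respect to a limiting occupation measure of $g(t)$, the same for all $v$. Likewise the mean rate differs by $o(1)$ from the average of $\bar m_E(g)$.

Every sequence $\lambda\to0$ has a subsequence along which these occupation measures converge. By Lévy's continuity theorem, the spectra then converge weakly to a mixture of the $\mu_g$, $g\in\mathcal K_\sigma$, plus an atom at zero. The mass of the atom is the variance of $\bar m_E(g)$, which is at most $C\sigma^4/\eta^2$.

Fix any neighborhood of the frequencies $\pm\omega_k^*$. For $g$ near $g^*$, $|D(i\omega)|$ is bounded away from zero outside this neighborhood, so $\mu_g$ has mass $O(\sigma^2)$ there. The total masses are bounded. As $\sigma\to0$, every limit is therefore a line spectrum with some powers $P_k^*$ at $\pm\omega_k^*$.

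The true solution is bounded, so the right side of Eq. (6) vanishes. In the limit this gives
$$-J_E\sum_k\kappa_j(\omega_k^*)\,P_k^*=(1-\alpha_j)\,\bar\Gamma(g^*),\qquad j=1,\dots,n.\tag{23}$$
By Eq. (16), the matrix of this system has diagonal entries in $[c,C]$ and arbitrarily small off-diagonal entries. The right sides lie in $[c\eta,C\eta]$. The solution is thus unique and satisfies $c\eta\le P_k^*\le C\eta$, which proves (b).

Finally, the integrand of Eq. (13) is bounded and continuous. By (b), every $\alpha$ in the cube (15) sustains $\{\omega_1^*,\dots,\omega_n^*\}$ to every accuracy. ∎

The rules enter the limiting state only through Eq. (23): they set the powers of the rhythms, while the network sets the weights and the frequencies. The rhythms are also present simultaneously. At all late times every $y_k$ is at most $C\sigma^2/\eta$, so by Eq. (11) every $P_k(g(t))$ is at least $c\eta/T_k$, however weak the input.

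## V. DISCUSSION

Rhythmogenesis by STDP was studied by Soloduchin and Shamir [7], in a model where the frequency depends on the rule. The critical mechanism, the learning rules used here, and the picture of a flow on the phase diagram of this network are taken from Socolovsky and Shamir [3]. Their analysis treats one rhythm, using averaged equations and a cosine fit to the correlations. For $n=1$, Theorem 3 proves their mechanism in their own network, for a fixed excitatory weight, a nearly balanced rule and a weak input. Equation (14) shows what is lost when both weights learn by unmatched rules.

Self-tuning to a single Hopf bifurcation is an older idea. It was proposed for hair cells [8] and proved for feedback laws acting on one parameter [9]. Bienenstock and Lehmann [10] used covariance plasticity to bring a network near the common boundary of three phases. Magnasco, Piro and Cecchi [11] made many modes of a linear network nearly marginal, using one anti-Hebbian rule for all couplings.

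The closest work that we know is that of Sormunen, Gross and Saramäki. They found that adaptive networks can drift along a critical manifold [12], and Eq. (14) is an explicit instance of such a drift. They later showed by simulation that two mechanisms, each designed to detect its own transition, can bring a network to a Hopf and a Turing bifurcation at once [13]. They left multicriticality of higher order for future work. Theorem 3 gives a proof at every order, for ordinary pair-based STDP with weights of fixed sign. Theorem 1 adds that, in this model, fewer critical modes cannot give rule-independent frequencies.

The counting in Theorems 1 and 2 is related to the competitive exclusion principle of ecology [14]. It is also related to the conflict between two homeostatic controllers, which Cannon and Miller [15] resolved by letting them regulate both the mean and the variance of a rate; see also Ref. [16]. Here the additional regulated quantities are the powers of additional rhythms. It is well known that fast and slow inhibition can support distinct rhythms at fixed weights [17,18], and that STDP can transmit several imposed rhythms [19]. The running mean in Step 4 is a standard device of averaging theory [20].

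The analysis has several limitations. The lower bound concerns additive rules whose weights are not clipped. A weight-dependent rule, or a weight resting at a hard bound, escapes its constraint. Theorem 2 concerns fixed points, and does not determine where the weights go after sliding. In Theorem 3 the constants are not explicit, so we have not shown that a separation as small as that between gamma and theta is sufficient. The required excitatory weight grows exponentially with $n$. Finally, (A1) excludes Gaussian and Poisson noise, whose rare excursions would reach the threshold, and we treated effective weights, not individual synapses.

Within these limits, the number of rules that critical rhythmogenesis can accommodate is exactly the number of rhythms. Diversity of plasticity among interneuron classes is thus one possible reason for several rhythms to arise in the same circuit.
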